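Claude

*Autonomous unpublished manuscript*

Research Article

# The Little-o Rate of the Güler and Nesterov Methods Holds Exactly up to Dimension Four

We determine when the estimate $O(1/k^2)$ for Güler's accelerated proximal point algorithm improves to $o(1/k^2)$ on a fixed problem. With a constant step, the improvement holds for every closed proper convex function on $\mathbb R^n$ that has a minimizer if and only if $n\le4$. In $\mathbb R^5$ we construct a Lipschitz convex function and a starting point for which the error is at least a constant times $1/k^2$ on a positive proportion of the iterations. The same threshold holds for Nesterov's original gradient method with step $1/L$. For variable steps $c_k$ and $n\ge2$, we prove the rate $o(1/\gamma_k^2)$ whenever $\gamma_k=\sum_{j\le k}\sqrt{c_j}$ grows at least like $k^{n/4}$.

## 1. Introduction

This paper has two aims. The first is to show that the order $1/k^2$ in the bounds of Güler [1] and Nesterov [2] is attained by a single convex function of five variables. The second is to show that with four variables or fewer the error is always $o(1/k^2)$. Both statements concern the original methods with a constant step ($1/L$ for the gradient method) and objectives that have a minimizer. The question is suggested by Hamdi, Noor, and Mukheimer [3], who sought little-o estimates for Güler's scheme. Our analysis differs from the known little-o theory [4], which changes the momentum of the method.

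## 2. Preliminaries

We study the problem

$$f_*:=\min\{f(x):x\in\mathbb R^n\},\tag{2.1}$$

where $f$ is closed, proper and convex, and the minimum is attained. For steps $c_k>0$, put $\sigma_k=\sum_{j\le k}c_j$ and $\gamma_k=\sum_{j\le k}\sqrt{c_j}$. The classical proximal point algorithm has error $O(1/\sigma_k)$. Güler [5] improved this to $o(1/\sigma_k)$ when $\sigma_k\to\infty$ and the iterates converge strongly, as they do in $\mathbb R^n$. His accelerated algorithm [1] has error $O(1/\gamma_k^2)$, and the corresponding improvement would be

$$f(x_k)-f_*=o(1/\gamma_k^2).\tag{2.2}$$

Theorem 5.1 of [3] states the estimate $o(1/\sigma_k)$ for a Bregman version of the accelerated algorithm. For constant steps this is weaker than $O(1/k^2)$, and the argument leaves aside the iterations at which the objective increases.

With constant steps, the original methods have momentum $1-\alpha/k+o(1/k)$ with $\alpha=3$; see [6]. For $\alpha>3$, the little-o rate was proved by Attouch and Peypouquet [4], and by May [7] in continuous time. For $\alpha=3$, Apidopoulos, Aujol, and Dossal [8] showed that the rate $1/t^2$ is attained by the associated differential inclusion with $f(x)=|x|$. That example does not transfer to the algorithm, which dissipates additional energy. Convergence of the iterates for $\alpha=3$ was proved by Jang and Ryu [9] and by Boţ, Fadili, and Nguyen [10]; see [11] for the failure of strong convergence of FISTA in Hilbert space.

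Worst-case lower bounds such as [12] do not decide (2.2), because their function and dimension depend on the number of iterations. We know of no earlier finite-dimensional counterexample to (2.2) with constant steps, and no earlier result showing that its validity depends on the dimension.

We use standard convex analysis [13] and write $s_+=\max(s,0)$. The first lemma is the usual convex interpolation principle [13, 14], and is immediate from the definitions.

**Lemma 2.1.** *Let $\{g_k\}$ be bounded, and suppose $F_m\ge F_k+\langle g_k,x_m-x_k\rangle$ for all $k,m$. Then $f(x)=\sup_k\{F_k+\langle g_k,x-x_k\rangle\}$ is convex and Lipschitz, with $f(x_k)=F_k$ and $g_k\in\partial f(x_k)$.*

For an origin-symmetric convex body $Q\subset\mathbb R^n$, let

$$|w|_Q=\max_{x\in Q}\langle w,x\rangle,\qquad V(Q)=\max_{p_1,\dots,p_n\in Q}|\det(p_1,\dots,p_n)|.$$

**Lemma 2.2.** *Let $Q\subset P$ be such bodies, and let $p_1,\dots,p_n$ attain $V(Q)$. Then, for $X,Y\in P$ and $w,w'\in\mathbb R^n$,*

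(i) $|w|_Q\le\sum_a|\langle w,p_a\rangle|$,

(ii) $|\langle w,X\rangle|\le n|w|_Q\,V(P)/V(Q)$,

(iii) $|\langle w,X\rangle\langle w',Y\rangle-\langle w,Y\rangle\langle w',X\rangle|\le n^2|w|_Q|w'|_Q\,V(P)/V(Q)$.

*Proof.* Use coordinates in the basis $(p_a)$. By Cramer's rule, the coordinates of points of $Q$ have modulus at most $1$. Replacing one or two basis vectors by $X,Y$ shows that $|X_a|$ and $|X_aY_b-X_bY_a|$ are at most $V(P)/V(Q)$. Now expand each expression in coordinates. □

Section 3 recalls the algorithm and reduces (2.2) to the vanishing of a limiting energy. Section 4 states the main theorem and constructs the example. Section 5 proves the positive result.

## 3. Güler's Algorithm

Güler's proximal point algorithm (GPPA) can be written as follows. Our $S_k$ is the reciprocal of $A_k$ in [1, 3].

**Algorithm 3.1.** (i) Choose $x_0=v_0\in\mathbb R^n$ and $S_0\ge0$.

(ii) For $k\ge1$, determine $a_k>0$ from $S_k=S_{k-1}+a_k$ and $a_k^2=c_kS_k$. Put $\alpha_k=a_k/S_k$.

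(iii) Compute

$$\begin{aligned}y_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\\ x_k&=\arg\min_x\{f(x)+(2c_k)^{-1}\|x-y_k\|^2\},\\ g_k&=(y_k-x_k)/c_k\in\partial f(x_k),\qquad v_k=v_{k-1}-a_kg_k.\end{aligned}\tag{3.1}$$

The definitions give

$$S_kx_k=S_{k-1}x_{k-1}+a_kv_k,\qquad \gamma_k/2\le\sqrt{S_k}\le\sqrt{S_0}+\gamma_k.\tag{3.2}$$

If $c_k=1$, then $a_{k+1}-a_k=\frac12+O(1/k)$. With $d_k=x_k-x_{k-1}$, we then have $v_k=x_k+(a_k-1)d_k$ and

$$d_{k+1}=\beta_kd_k-g_{k+1},\qquad \beta_k=\frac{a_k-1}{a_{k+1}}=1-\frac3k+O\Big(\frac{\log k}{k^2}\Big).\tag{3.3}$$

**Remark 3.2.** Nesterov's method [2] for a convex function $\Phi$ with $L$-Lipschitz gradient is obtained by taking $S_0=0$, $c_k=1/L$ and $x_k=y_k-\nabla\Phi(y_k)/L$. By Moreau's theorem [15], such functions are exactly the envelopes $\Phi(y)=\min_x\{f(x)+\frac L2\|x-y\|^2\}$ of closed proper convex functions $f$. Nesterov's iterates for $\Phi$ are the GPPA iterates for $f$. The two functions have the same minimizers and minimum, and the subgradient inequality gives

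$$f(x_k)-\|g_k\|^2/(2L)\le\Phi(x_k)\le f(x_k).\tag{3.4}$$

The next lemma combines the standard energy estimate with the convergence argument of [9, 10].

**Lemma 3.3.** *Assume $\gamma_k\to\infty$. For a minimizer $x^*$, let*

$$f_k=f(x_k)-f_*,\qquad \delta_k=\langle g_k,x_k-x^*\rangle-f_k\ge0,\qquad \mathcal E_k=S_kf_k+\tfrac12\|v_k-x^*\|^2.$$

*Then $\mathcal E_k$ is nonincreasing, $\{x_k\}$ converges to a minimizer, and*

$$\sum_ka_k\delta_k<\infty,\qquad\sum_ka_k^2\|g_k\|^2<\infty.\tag{3.5}$$

*Proof.* For $k\ge2$, equations (3.1) and (3.2) yield

$$\mathcal E_{k-1}-\mathcal E_k=S_{k-1}\big(f_{k-1}-f_k+\langle g_k,x_k-x_{k-1}\rangle\big)+a_k\delta_k+\tfrac12a_k^2\|g_k\|^2.$$

All three terms are nonnegative, which proves monotonicity and (3.5). Thus $v_k$ and its weighted averages $x_k$ are bounded, and all cluster points of $x_k$ are minimizers. For two cluster points $x',x''$, subtracting their energies shows that $\langle v_k,x'-x''\rangle$ converges. So does its average $\langle x_k,x'-x''\rangle$, whence $x'=x''$. □

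From now on we normalize $f_*=0$ and $x^*=\lim x_k=0$, and write $\mathcal E=\lim\mathcal E_k$. Let

$$I_j=\{k:2^j<S_k\le2^{j+1}\}.$$

We denote by $\mathbb P_j$ and $\mathbb E_j$ the proportion and the average over $k\in I_j$, with weights proportional to $\alpha_k$.

**Lemma 3.4.** *If $\gamma_k\to\infty$ and $\mathcal E>0$, then $\sum_{I_j}\alpha_k\to\log2$ and $\mathbb E_j[S_kf_k]\to2\mathcal E/3$. For large $j$,*

$$\mathbb P_j(S_kf_k\ge\mathcal E/100)\ge0.65.\tag{3.6}$$

*In particular, (2.2) holds if and only if $\mathcal E=0$.*

*Proof.* Suppose $\alpha_k$ is bounded away from zero along a subsequence. Along it, $v_k\to0$ by (3.2), and $S_kf_k\le\alpha_k^{-1}\|a_kg_k\|\|x_k\|\to0$. This contradicts $\mathcal E>0$. Hence $\alpha_k\to0$, and $\sum_{I_j}\alpha_k\to\log2$.

Since $x_k-x_{k-1}=\alpha_k(v_k-x_{k-1})$ and $v_k-v_{k-1}\to0$,

$$\begin{aligned}\langle v_k,x_k\rangle-\langle v_{k-1},x_{k-1}\rangle&=\alpha_k(\|v_k\|^2+o(1))-a_k(f_k+\delta_k)\\&=\alpha_k(2\mathcal E-3S_kf_k+o(1))-a_k\delta_k.\end{aligned}$$

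Sum over $I_j$ and use (3.5) to obtain the limit $2\mathcal E/3$. Since $S_kf_k\le\mathcal E+o(1)$, (3.6) follows. □

## 4. Main Result

### 4.1. Introduction

**Theorem 4.1.** *Fix a constant step $c_k=c>0$ and $S_0\ge0$. GPPA satisfies $f(x_k)-f_*=o(1/k^2)$ for every problem (2.1) on $\mathbb R^n$ and every starting point if and only if $n\le4$.*

Sufficiency is proved in Section 5. Necessity follows from the next theorem, by adding variables on which $f$ does not depend.

**Theorem 4.2.** *For every constant step $c>0$ and every $S_0\ge0$, there are a Lipschitz convex function $f:\mathbb R^5\to\mathbb R$ with a minimizer, a point $x_0$, and $b>0$ such that*

$$f(x_k)-f_*\ge b/k^2$$

*for a set of indices $k$ of positive lower density.*

By Remark 3.2 and (3.5), both theorems transfer to the gradient method.

**Corollary 4.3.** *Fix $L>0$. Nesterov's method with step $1/L$ has error $o(1/k^2)$, from every starting point and for every convex function on $\mathbb R^n$ with $L$-Lipschitz gradient and a minimizer, if and only if $n\le4$.*

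The idea of the example is as follows. An oscillation in a nearly V-shaped valley loses little energy, but its amplitude shrinks like $k^{-2}$. If $n$ coordinates carry the oscillation in turn, each needs to shrink only like $k^{-2/n}$. The terms $a_k^2\|g_k\|^2$ in (3.5) are then of size $k^{4/n-2}$, which is summable exactly when $n>4$.

We pass the energy between coordinates by small forces orthogonal to the motion, applied only at points that the orbit does not approach on any other passage. These forces can then be absorbed into a convex function. Steering by local perturbations is familiar from connecting lemmas [16], and convex interpolation was used to build counterexamples in [17].

By scaling, assume $c=1$. Put $\varepsilon=10^{-3}$. In this section, at time $t$ or $k$, the notation $A\lesssim B$ means $A\le t^{o(1)}B$. We write $A\asymp B$ if this holds in both directions, and $A=\tilde O(B)$ if $|A|\lesssim B$. The $o(1)$ terms are uniform in the parameters $\lambda_i,\theta_i,K$ introduced below.

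### 4.2. A Separable Model

Define the even convex function $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=(|u|-1)_+/u^4$. It vanishes on $[-1,1]$, satisfies $0\le u\Psi'(u)-\Psi(u)\le1/2$, and has $\Psi(u)\sim u/6$ as $u\to\infty$. For $j\ge1$ and $i=1,\dots,5$, let

$$b_j=e^{-2j^2/5-j^{3/2}},\qquad\tau_j=e^{-2(j+1)^2-3\sqrt j},\qquad\psi_i(x)=\sum_{j\equiv i\ (\mathrm{mod}\ 5)}\tau_j\Psi(x/b_j).$$

Call coordinate $i$ *active* at time $t$ if $\log t\in[j^2-\sqrt j,(j+1)^2+\sqrt j]$ for some $j\equiv i\pmod5$. Put $\eta(t)=(\log t)^{-3}$.

**Lemma 4.4.** *Each $\psi_i$ is even, convex and $C^2$. As $x\to0$,*

$$\psi_i(x)=|x|^{5+o(1)},\qquad|\psi_i'(x)|=|x|^{4+o(1)},\qquad\psi_i''(x)=|x|^{3+o(1)}.\tag{4.1}$$

*If $t$ is large, $i$ is active, and $\psi_i(x)\le3t^{-2}$, then*

$$0\le x\psi_i'(x)-\psi_i(x)\le\eta(t)t^{-2}.\tag{4.2}$$

*Proof.* We have $\tau_j=b_j^{5+o(1)}$ and $\log(b_{j-5}/b_j)=4j+7.5\sqrt j+O(1)$. The series for $\psi_i''$ converges uniformly, and only terms with $b_j<|x|$ contribute. This gives the upper bound for $\psi_i''$. The term with the largest $b_j\le|x|/2$ gives the lower bound. Integration proves (4.1).

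Let $j$ be the index that makes $i$ active. Then

$$\psi_i(b_{j-5})\ge\tau_j\Psi(b_{j-5}/b_j)\ge e^{-2j^2+4.5\sqrt j-O(1)}>3t^{-2}.$$

Hence $|x|<b_{j-5}$, and only indices $j'\ge j$ contribute at $x$. Therefore

$$x\psi_i'(x)-\psi_i(x)\le\tfrac12\sum_{j'\ge j}\tau_{j'}\le\tau_j\le e^{-\sqrt j}t^{-2}\le\eta(t)t^{-2}.\qquad\square$$

We now prescribe how the energy is shared. Let $U_i$ be the union of the intervals $[j^2,(j+1)^2)$ with $j\equiv i\pmod5$, and add $(-\infty,1)$ to $U_5$. For $t\ge3$, set

$$w_i(t)=\int_{U_i}\frac{du}{4\cosh^2((\log t-u)/2)},\qquad W(t)=1+\frac1{\log t},\qquad E_i(t)=\frac{W(t)w_i(t)}{t^2}.$$

Then $\sum_iw_i=1$, $|tw_i'|\le w_i$, and $w_i\ge e^{-O(\sqrt{\log t})}$. Thus $E_i\asymp t^{-2}$ and $|tE_i'|\le4E_i$. For large $t$, we have $w_i(t)\le\eta(t)$ whenever $i$ is not active.

### 4.3. A Reference Curve

Fix $i\le4$, and omit it temporarily from the notation. The oscillation of $\ddot x=-\psi'(x)$ with amplitude $r$ has the form $x=r\sin\vartheta$, $\dot\vartheta=\Omega(r,\vartheta)$. With $y=|\sin\vartheta|$,

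$$\Omega^2=\frac{2(\psi(r)-\psi(ry))}{r^2(1-y^2)}=\frac2{r(1+y)}\int_0^1\psi'\big(r(y+u(1-y))\big)\,du.$$

For $r\asymp t^{-2/5}$, (4.1) gives $\Omega\asymp r^{3/2}$ and $r|\partial_r\Omega|+|\partial_\vartheta\Omega|\lesssim r^{3/2}$. Derivatives of Lipschitz functions are understood almost everywhere.

Introduce the phase $\varphi=\omega(r)\int_0^\vartheta du/\Omega(r,u)$, with $\omega(r)$ chosen so that a period has length $2\pi$. Let $\vartheta=\Theta(r,\varphi)$ be its inverse. The preceding bounds give $\omega\asymp r^{3/2}$, $\partial_\varphi\Theta\asymp1$ and $|\partial_r\Theta|\lesssim1/r$. Hence $X=r\sin\Theta$ and $Y=r\Omega(r,\Theta)\cos\Theta$ satisfy

$$\begin{gathered}\omega\,\partial_\varphi X=Y,\qquad\omega\,\partial_\varphi Y=-\psi'(X),\qquad\tfrac12Y^2+\psi(X)=\psi(r),\\|\partial_rX|\lesssim1,\qquad|\partial_rY|\lesssim r^{3/2}.\end{gathered}\tag{4.3}$$

Define $r_i(t)>0$ by $\psi_i(r_i)=E_i(t)$. Then $r_i\asymp t^{-2/5}$, and $|r_i'|\le4r_i/t$ because $r\psi_i'(r)\ge\psi_i(r)$. Given $\lambda_i\in[1,2]$ and $\theta_i\in[0,2\pi]$, put

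$$\varphi_i(t)=\theta_i+\lambda_i\int_3^t\omega_i(r_i(u))\,du,\qquad\bar x^i(t)=\frac{X_i(r_i,\varphi_i)}{\lambda_i},\qquad\bar d^i(t)=Y_i(r_i,\varphi_i).$$

With $\lambda_5=1$, our model objective is

$$F(x)=\sum_{i=1}^5\phi_i(x^i),\qquad\phi_i(x)=\psi_i(\lambda_ix).$$

Lemma 4.4 also holds for $\phi_i$. By (4.3) and (3.3), for $i\le4$,

$$\begin{aligned}\tfrac12\bar d^i(k)^2+\phi_i(\bar x^i(k))&=E_i(k),\\ \bar x^i(k+1)-\bar x^i(k)&=\bar d^i(k+1)+\tilde O(k^{-7/5}),\\ \bar d^i(k+1)&=\beta_k\bar d^i(k)-\phi_i'(\bar x^i(k+1))+\tilde O(k^{-2}).\end{aligned}\tag{4.4}$$

The curve $\bar x(t)\in\mathbb R^4$ has size $\tilde O(t^{-2/5})$ and speed $\tilde O(1/t)$.

Call $m$ *distant from* $k$ if $|m-k|>k^{3/5-3\varepsilon}$. Call the integer $k$ *crowded* if some integer $m\in[k^{5/7},k^{7/5}]$, distant from $k$, satisfies $\|\bar x(m)-\bar x(k)\|\le\min(k,m)^{-0.78}$.

**Lemma 4.5.** *The parameters $\lambda_i,\theta_i$ can be chosen so that:*

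(i) *the interval $[M,2M]$ contains $O(M^{0.55})$ crowded indices;*

(ii) *if $k,m$ are large enough, $k$ is not crowded, and $m$ is distant from $k$, then $\|\bar x(m)-\bar x(k)\|>\min(k,m)^{-0.78}$.*

*Proof.* Choose the eight parameters independently and uniformly. Let $m\in[k^{5/7},k^{7/5}]$ be distant from $k$. The difference $\varphi_i(m)-\varphi_i(k)$ is uniform on an interval of length $\gtrsim k^{-3\varepsilon}$. Given $\lambda_i$, the phase $\varphi_i(k)$ is uniform modulo $2\pi$. Thus the two phases, and also the two corresponding angles $\Theta$, have joint density $\lesssim k^{3\varepsilon}$ modulo $2\pi$.

For $r\ge r'$ and fixed $\vartheta'$, the set of $\vartheta\in[0,2\pi]$ with $|r\sin\vartheta-r'\sin\vartheta'|\le2\Delta$ has measure at most $C\min\{1,\Delta/(r|\cos\vartheta'|)\}$. Integrating in $\vartheta'$ costs a logarithm. By independence of the four coordinates, for $\Delta\ge1/k$,

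$$\Pr(\|\bar x(m)-\bar x(k)\|\le\Delta)\lesssim k^{12\varepsilon}\Delta^4\min(k,m)^{8/5}.$$

Restrict $m$ to a dyadic interval $[M,2M]$, and let $\Delta=\min(k,M)^{-0.78}$. The admissible $m$ have a net of mesh $M\Delta$ with $O(1/\Delta)$ points, and the curve moves by $\tilde O(\Delta)$ within one mesh. So the probability that this interval makes $k$ crowded is

$$\lesssim k^{12\varepsilon}\min(k,M)^{-0.74}\lesssim k^{-0.51}.$$

There are $O(\log k)$ such intervals. Hence $\Pr(k\text{ is crowded})\le k^{-1/2}$ for large $k$. Markov's inequality and the Borel–Cantelli lemma over dyadic $M$ give (i) almost surely.

Similarly, $\Pr(\|\bar x(m)\|\le\Delta)\lesssim\Delta^4m^{8/5}$. The same net argument with $\Delta=M^{-0.54}$ bounds the probability that $\|\bar x(m)\|\le\Delta$ somewhere in $[M,2M]$ by $\tilde O(M^{-0.02})$. Thus, almost surely, $\|\bar x(m)\|>m^{-0.54}$ for all large $m$.

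If $\max(k,m)>\min(k,m)^{7/5}$, the later point has norm $\lesssim\min(k,m)^{-0.56}$, which proves (ii) in this case. In the other case (ii) is the definition. □

We fix such parameters.

### 4.4. Steering the Orbit

Start at a large index $K$ with

$$(x_K^i,d_K^i)=(\bar x^i(K),\bar d^i(K))\quad(i\le4),\qquad(x_K^5,d_K^5)=\big(0,\sqrt{2E_5(K)}\big).$$

For $k\ge K$, consider

$$x_{k+1}=x_k+d_{k+1},\qquad d_{k+1}=\beta_kd_k-\nabla F(x_{k+1})-e_{k+1}.\tag{4.5}$$

Given $e_{k+1}$, this is a proximal step for $F$, so it has a unique solution. To define $e_{k+1}$, let $\kappa_k=k^{-3/5+\varepsilon}$ and, for $i\le4$,

$$P_k^i=\kappa_k(x_k^i-\bar x^i(k)),\qquad Q_k^i=P_k^i+d_k^i-\bar d^i(k),\qquad Z_k^i=|P_k^i|+2|Q_k^i|.$$

Call step $k$ *controlled* if $k$ is not crowded and

$$\min_{i\le5}|x_k^i|\ge k^{-2/5-2\varepsilon},\qquad|d_k^5|\ge k^{-1-2\varepsilon}.\tag{4.6}$$

At a controlled step, put

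$$e_{k+1}^i=\kappa_k(2Q_k^i-P_k^i)\quad(i\le4),\qquad e_{k+1}^5=-\frac1{d_k^5}\sum_{i\le4}e_{k+1}^id_k^i.$$

At all other steps, put $e_{k+1}=0$. In both cases,

$$\langle e_{k+1},d_k\rangle=0.\tag{4.7}$$

Write $H_k^i=\frac12(d_k^i)^2+\phi_i(x_k^i)$ and $H_k=\sum_iH_k^i$.

**Lemma 4.6.** *If $K$ is large enough, then for all $k\ge K$,*

$$\max_{i\le4}Z_k^i\le k^{-7/5+\varepsilon},\qquad k^2H_k\le3,\qquad k^2H_k^5\ge w_5(k)/2.\tag{4.8}$$

*Proof.* The bounds hold at $K$. Assume them for $K\le k<N$. We first record their consequences for these $k$. By (4.1) and the definition of the control,

$$\|x_k\|\lesssim k^{-2/5},\quad\|d_k\|\lesssim k^{-1},\quad\|e_{k+1}\|\lesssim k^{-2+4\varepsilon},\quad\|d_{k+1}-d_k\|\lesssim k^{-8/5}.\tag{4.9}$$

For the last bound we used $\|x_{k+1}\|\le\|x_k+\beta_kd_k-e_{k+1}\|$, since the proximal map is nonexpansive and fixes $0$. Also, for $i\le4$,

$$|x_k^i-\bar x^i(k)|\le k^{-4/5},\qquad k^2H_k^i=W(k)w_i(k)+O(k^{-0.3}).\tag{4.10}$$

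In particular, $H_k^i\gtrsim k^{-2}$ for all five coordinates.

*Step 1: Almost all steps are controlled.* Consider a window $[k,k+1/\kappa_k]\cap[K,N)$. Within it, positions change by $\tilde O(k^{-2/5-\varepsilon})$ and velocities by $\tilde O(k^{-1-\varepsilon})$.

Suppose coordinate $i$ violates the first condition of (4.6) somewhere in the window. There $\phi_i\lesssim k^{-2-10\varepsilon}$, so $|d^i|\gtrsim1/k$. This bound and the sign of $d^i$ persist throughout the window. The violation therefore lasts $\tilde O(k^{3/5-2\varepsilon})$ steps.

Suppose the second condition fails somewhere. There $\phi_5\gtrsim k^{-2}$. Hence $\phi_5'$ has constant sign and size $\gtrsim k^{-8/5}$ throughout the window, and dominates friction and control in (4.5). This violation also lasts $\tilde O(k^{3/5-2\varepsilon})$ steps.

Together with Lemma 4.5(i), this shows that the window contains $o(1/\kappa_k)$ uncontrolled steps.

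*Step 2: Tracking.* Subtract (4.4) from (4.5), using (4.10) and $\phi_i''\lesssim k^{-6/5}$. Omitting $i\le4$, we obtain

$$\begin{aligned}P_{k+1}&=P_k+\kappa_k(Q_k-P_k)+\tilde O(\kappa_kk^{-7/5}),\\ Q_{k+1}&=Q_k+\kappa_k(Q_k-P_k)-e_{k+1}+\tilde O(\kappa_kk^{-7/5}).\end{aligned}$$

Thus $Z_{k+1}\le q_kZ_k+\tilde O(\kappa_kk^{-7/5})$, where $q_k=1-\kappa_k/2$ at controlled steps and $q_k=1+2\kappa_k$ otherwise. Splitting into windows and using Step 1, any product of consecutive $q_k$ is at most $C\exp(-\frac14\sum\kappa_k)$. Since $Z_K=0$ and $\kappa_k$ decreases,

$$Z_N\lesssim\sum_{k=K}^{N-1}\kappa_kk^{-7/5}e^{-\kappa_N(N-1-k)/4}\lesssim N^{-7/5}.$$

This proves the first bound of (4.8), and hence (4.10), at $N$.

*Step 3: Total energy.* By (4.5), (4.7), (4.9) and Taylor's formula,

$$H_{k+1}-H_k=-(1-\beta_k)\|d_k\|^2+\tilde O(k^{-16/5}).$$

Consequently,

$$(k+1)^2H_{k+1}-k^2H_k=\sum_iT_k^i+\tilde O(k^{-6/5}),\qquad T_k^i:=2k\big(\phi_i(x_k^i)-(d_k^i)^2\big).\tag{4.11}$$

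For $u_k^i=2kx_k^id_k^i=\tilde O(k^{-2/5})$, the same estimates give

$$u_{k+1}^i-u_k^i=2k\big((d_k^i)^2-x_k^i\phi_i'(x_k^i)\big)+\tilde O(k^{-7/5+4\varepsilon}).$$

Hence, for $K\le k<m\le N$,

$$\sum_{l=k}^{m-1}T_l^i=-\sum_{l=k}^{m-1}2l\big(x_l^i\phi_i'(x_l^i)-\phi_i(x_l^i)\big)+O(k^{-0.3}).\tag{4.12}$$

The summands on the right are nonnegative. Therefore $N^2H_N\le W(K)+O(K^{-0.1})\le3$.

*Step 4: Energy of the fifth coordinate.* Let $k\le N$ be the last index with $H_k^5\ge E_5(k)$. It exists because $K$ qualifies. If $k=N$ we are done, so assume $k<N$. By (4.10), $k^2H_k\ge W(k)-O(k^{-0.3})$.

For $k<l<N$, all five coordinates satisfy $l^2H_l^i\le2w_i(l)$. If $i$ is not active at $l$, then

$$T_l^i\ge-4lH_l^i\ge-8\eta(l)/l.$$

On each interval where $i$ is active, use (4.12) and (4.2) instead. The errors in (4.12) sum to $O(k^{-0.3})$, since the starting points of successive active intervals grow at least geometrically. Also $T_k^i=O(1/k)$. Summing (4.11) gives

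$$N^2H_N\ge W(k)-40\sum_{k<l<N}\frac{\eta(l)}l-O(k^{-0.1}).$$

Since $-W'(t)=1/(t\log^2t)$, for large $K$ this implies

$$N^2H_N\ge W(N)+\tfrac12(W(k)-W(N))-O(k^{-0.1}).$$

If $N>k^2$, the middle term is at least $1/(4\log k)$ and absorbs the error. Otherwise the error is $O(N^{-0.05})$. Subtracting (4.10), we obtain in both cases

$$N^2H_N^5\ge W(N)w_5(N)-O(N^{-0.05})\ge w_5(N)/2,$$

because $w_5(N)=N^{-o(1)}$. □

We now show that the controls are consistent with a convex function.

**Lemma 4.7.** *Let $g_k=\nabla F(x_k)+e_k$. If $K$ is large enough, then*

$$F(x_m)\ge F(x_{k+1})+\langle g_{k+1},x_m-x_{k+1}\rangle\qquad(k,m\ge K).$$

*Proof.* By convexity of $F$, we may assume that step $k$ is controlled and $m\ne k+1$. Put $u=x_m-x_{k+1}$ and $R=\frac13k^{-2/5-2\varepsilon}$. By (4.1) and (4.6), $\nabla^2F\succeq\mu I$ on the ball of radius $R$ about $x_{k+1}$, where $\mu\gtrsim k^{-6/5-6\varepsilon}$. It therefore suffices to prove

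$$|\langle e_{k+1},u\rangle|\le\tfrac\mu2\|u\|\min(\|u\|,R).\tag{4.13}$$

*Case 1: $m$ is distant from $k$.* Lemma 4.5(ii), (4.9) and (4.10) give $\|u\|\ge\frac12k^{-0.78}$. The right side of (4.13) is $\gtrsim k^{-1.986}\|u\|$, while the left side is $\lesssim k^{-1.996}\|u\|$.

*Case 2: $m$ is not distant from $k$.* With $\ell=m-k-1$, (4.9) gives

$$u=\ell d_k+\tilde O(\ell^2k^{-8/5}).$$

Since $|\ell|k^{-8/5}\lesssim k^{-1-3\varepsilon}$, (4.6) and (4.9) imply $\frac12|\ell|k^{-1-2\varepsilon}\le\|u\|\le R$. The right side of (4.13) is $\gtrsim\ell^2k^{-3.21}$. By (4.7), the left side is $\lesssim\ell^2k^{-3.596}$. □

### 4.5. Completion of the Construction

*Proof of Theorem 4.2.* Lemmas 2.1 and 4.7 provide a Lipschitz convex function $G$ with $G(x_k)=F(x_k)$ and $g_k\in\partial G(x_k)$ for $k>K$. Since $x_k$, $g_k$ and $F(x_k)$ tend to zero, $G\ge0=G(0)$. It remains to attach an initial segment that starts with $v_0=x_0$.

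By (4.10), the coordinate $x_k^1$ takes both signs infinitely often. Choose $u=\pm(1,0,0,0,0)$ with $\langle u,x_{K+1}\rangle\le0$. Since $x_m\to0$, the maximum of $\langle u,x_m\rangle$ over $m>K$ is attained at some $K'\ge K+2$.

Keep the points $x_m$ with $m\ge K'-1$, and replace $g_{K'}$ by $g_{K'}+Mu$, where $M$ is large. Put $p=1$ if $S_0>0$, and $p=2$ if $S_0=0$. Then $\beta_k>0$ for $k\ge p$, and Algorithm 3.1 has $y_p=x_{p-1}$. For $k=K'-1,\dots,p$, successively define

$$d_k=(d_{k+1}+g_{k+1})/\beta_k,\qquad x_{k-1}=x_k-d_k,\qquad g_k\in\partial G(x_k).$$

The subgradients of $G$ are bounded. Hence, as $M\to\infty$ with $K'$ fixed, $d_k=M\nu_ku+O(1)$ for these $k$, with constants $\nu_k>0$. Set

$$u'=x_{p-1}-x_p-g_p=-M\nu_pu+O(1).$$

Uniformly in $m>p$, we have $x_m-x_p=M\nu_m'u+O(1)$ with $\nu_m'\ge\nu_{p+1}$. So, for large $M$ and every $m\ge p$,

$$\langle u,x_m-x_{K'}\rangle\le0,\qquad\langle u',x_m-x_p\rangle\le0.$$

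Define

$$f(x)=G(x)+M\langle u,x-x_{K'}\rangle_++\langle u',x-x_p\rangle_+.$$

The added terms vanish at all $x_m$ with $m\ge p$, and hence at $0$. Thus $f$ is convex and Lipschitz, with $f_*=f(0)=0$. Moreover, $g_m\in\partial f(x_m)$ for $m>p$, and $x_{p-1}-x_p=g_p+u'\in\partial f(x_p)$. If $p=2$, finally choose $x_0\in x_1+\partial f(x_1)$. By (3.3), the whole sequence is generated by Algorithm 3.1.

Its energy is

$$\mathcal E_k=S_kF(x_k)+\tfrac12\|x_k+(a_k-1)d_k\|^2=\tfrac14k^2H_k+o(1).$$

By (4.8) and (4.10), $\mathcal E\ge1/8$, so (3.6) applies. The endpoints of $I_j$ have ratio tending to $\sqrt2$, and the weights $\alpha_k=S_k^{-1/2}$ vary by a factor at most $\sqrt2$ on $I_j$. Therefore the indices counted in (3.6) have positive lower density. □

## 5. Convergence Rate of GPPA

**Theorem 5.1.** *Let $n\ge2$ and $\liminf_k\gamma_k/k^{n/4}>0$. For every problem (2.1) on $\mathbb R^n$, GPPA satisfies*

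$$f(x_k)-f_*=o(1/\gamma_k^2),$$

*and $x_k$ and $v_k$ converge to the same minimizer.*

*Proof.* Use the normalization of Section 3, and suppose that $\mathcal E>0$. Below, $c,C$ are positive constants that may depend on the orbit, and all block indices are large. Put $h_j=2^{-j}$.

We have $f_m\le Ch_j$ whenever $S_m>2^j$. In addition,

$$\|\mathbb E_jg_k\|\le Ch_j,\qquad\mathbb E_j\|g_k\|\le Ch_j^{1-1/n},\qquad\sum_jh_j^{-1}\mathbb E_j\delta_k<\infty.\tag{5.1}$$

The first bound follows by summation by parts from $\alpha_kg_k=(v_{k-1}-v_k)/S_k$. For the second, the hypothesis and (3.2) give $\#I_j\le Ch_j^{-2/n}$; apply the Cauchy–Schwarz inequality and (3.5). The third follows directly from (3.5).

Let $B_j$ be the closed convex hull of the points $\pm x_m$ with $S_m>2^j$ and the ball of radius $r_j=h_j^{1/n}j^{-2}$ about $0$. These bodies decrease with $j$. Write

$$|w|_j=|w|_{B_j},\qquad V_j=V(B_j),\qquad R_j=\max_{x\in B_j}\|x\|,\qquad\xi_j=h_j^{-1}\mathbb E_j\delta_k+R_j+j^{-2}.$$

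Then $\xi_j\to0$, and

$$V_j\ge R_jr_j^{n-1}\ge h_jj^{-2n}.\tag{5.2}$$

We will show that $V_j$ decreases too quickly for (5.2) to hold.

*Step 1: A first volume estimate.* For $l\ge j$, we claim that

$$\mathbb E_j|g_k|_l\le Ch_j(2^{j-l}+\xi_j).\tag{5.3}$$

The subgradient inequality reads

$$\langle g_k,x_m\rangle\le f_m+\delta_k.\tag{5.4}$$

If $S_m>2^l$, then (5.1) and (5.4) give

$$\mathbb E_j|\langle g_k,x_m\rangle|=2\mathbb E_j\langle g_k,x_m\rangle_+-\langle\mathbb E_jg_k,x_m\rangle\le C(h_l+h_j\xi_j).$$

If $\|x\|\le r_l$, then $\mathbb E_j|\langle g_k,x\rangle|\le Ch_jj^{-2}$. By convexity, the bound $C(h_l+h_j\xi_j)$ holds for every $x\in B_l$. Lemma 2.2(i) proves (5.3).

On the other hand, $\mathbb E_j|g_k|_j\ge\mathbb E_jf_k\ge ch_j$ by Lemma 3.4. By Lemma 2.2(i), there is $X_j\in B_j$ with

$$\mathbb E_j|\langle g_k,X_j\rangle|\ge ch_j.\tag{5.5}$$

Lemma 2.2(ii) now gives $V_l/V_j\le C(2^{j-l}+\xi_j)$. Thus $V_{j+T}\le C2^{-T}V_j$ for each fixed $T$ and all large $j$, with $C$ independent of $T$. It follows that $V_j\le h_j^{1-o(1)}$. By (5.2), $R_j\le h_j^{1/n-o(1)}$, and so

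$$\sum_j\xi_j<\infty.\tag{5.6}$$

*Step 2: Persistence of a slope.* Put $\Gamma_j=V_j/h_j$. We claim that there is an integer $T\ge1$ with the following property. If $i$ is large and $\Gamma_l\ge\Gamma_i/2$ for $i\le l\le J$, then

$$\mathbb E_j|\langle g_k,X_i\rangle|\ge ch_i\qquad(i\le j\le J-T).\tag{5.7}$$

Write $s_k=\langle g_k,X_i\rangle$. By (5.1),

$$|\mathbb E_js_k|\le Ch_iR_i=o(h_i)\qquad(j\ge i).\tag{5.8}$$

Say that block $j$ *has slope* $\rho$ if there are sets $I^+,I^-\subset I_j$ such that

$$\pm\mathbb E_j[s_k\mathbf 1_{I^\pm}]\ge\rho\max\{\mathbb P_j(I^\pm),1/20\}.$$

By (5.5) and (5.8), block $i$ has a slope $\rho_0=ch_i$. Suppose that block $j$, with $i\le j<J-T$, has a slope $\rho\in[\rho_0/2,\rho_0]$. Put

$$\zeta=\xi_j+\xi_{j+1}+2^{j-J}<1.$$

We show that block $j+1$ has slope $\rho'=\rho-C\zeta h_i$, provided $\rho'\ge\rho_0/2$.

Choose $l\in[j+1,J]$ with $2^{j-l}\le\zeta<2^{j-l+1}$. By (5.3) and the assumption on $\Gamma_l$,

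$$\mathbb E_j|g_k|_l+\mathbb E_{j+1}|g_k|_l\le C\zeta h_j,\qquad\frac{V_i}{V_l}\le\frac{4h_i}{\zeta h_j}.$$

By (3.6) and Markov's inequality, a set of $m\in I_{j+1}$ of proportion at least $0.6$ satisfies both $f_m\ge ch_j$ and $|g_m|_l\le C\zeta h_j$.

Take such an $m$, first with $s_m\ge0$. Put $g^+=\mathbb E_j[g_k\mathbf 1_{I^+}]$ and $\pi=\max\{\mathbb P_j(I^+),1/20\}$. Since $X_i,x_m\in B_i$, Lemma 2.2(iii) gives

$$\langle g^+,X_i\rangle\langle g_m,x_m\rangle-s_m\langle g^+,x_m\rangle\le C\zeta h_ih_j.$$

Here $\langle g^+,X_i\rangle\ge\rho\pi$ and $\langle g_m,x_m\rangle\ge f_m$. By (5.4), $\langle g^+,x_m\rangle\le\pi f_m+\zeta h_j$. Dividing by $\pi f_m\ge ch_j$, we obtain

$$\rho\le s_m(1+C\zeta)+C\zeta h_i.$$

Since $\rho\le\rho_0$, this gives $s_m\ge\rho'$. If $s_m<0$, the same argument with $-X_i$ and $I^-$ gives $-s_m\ge\rho'$.

Now let $\hat I^\pm=\{m\in I_{j+1}:\pm s_m\ge\rho'\}$ and $q_\pm=\pm\mathbb E_{j+1}[s_k\mathbf 1_{\hat I^\pm}]$. Then $q_\pm\ge\rho'\mathbb P_{j+1}(\hat I^\pm)$. The two sets have total proportion at least $0.6$, so (5.8) yields

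$$q_++q_-\ge0.6\rho',\qquad|q_+-q_-|\le0.4\rho'+|\mathbb E_{j+1}s_k|\le0.5\rho'.$$

Thus $q_\pm\ge\rho'/20$, and block $j+1$ has slope $\rho'$.

The total loss of slope up to block $J-T$ is at most $Ch_i(2\sum_{j\ge i}\xi_j+2^{-T})$. By (5.6), this is below $\rho_0/2$ for a fixed large $T$ and all large $i$. Induction proves (5.7).

*Step 3: The contradiction.* By (5.2), $R_i\le\Gamma_ii^{2n}h_i^{1/n}$. If $J\ge i+T$, apply (5.7) with $j=J-T$ and use (5.1):

$$ch_i\le C\Gamma_ii^{2n}h_i^{1/n}h_{J-T}^{1-1/n}.$$

Since $n\ge2$, this forces $J-i\le C\log(2\Gamma_ii^{2n})$. Therefore, from any large index $i$, the sequence $\Gamma$ falls below $\Gamma_i/2$ within $C\log(2\Gamma_ii^{2n})$ blocks.

Repeating this gives increasing indices $i_m$ with

$$\Gamma_{i_m}\le2^{-m}\Gamma_{i_0},\qquad i_{m+1}\le i_m+C\log i_m.$$

In particular, $i_m=O(m^2)$. This contradicts $\Gamma_{i_m}\ge i_m^{-2n}$ from (5.2). Hence $\mathcal E=0$, which gives both assertions. □

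**Corollary 5.2.** *The estimate (2.2) holds if $n\le4$ and $c_k\ge c>0$, or if $n\ge5$ and $c_k\ge c\,k^{(n-4)/2}$.*

*Proof.* In the first case, regard $f$ as a function on $\mathbb R^4$. Both cases then follow from Theorem 5.1. □

This also completes the proof of Theorem 4.1.

## 6. Conclusion

For Güler's algorithm with a constant step, and for Nesterov's method with step $1/L$, the rate $o(1/k^2)$ holds for all solvable problems of the respective class exactly in dimensions $n\le4$. In higher dimensions, Güler's algorithm has the rate $o(1/\gamma_k^2)$ if its steps grow at least like $k^{(n-4)/2}$.

We have not shown that this growth exponent is optimal. Our example also uses a specially chosen starting point, and in the smooth case the step is exactly $1/L$. It would be of interest to treat generic starting points, shorter gradient steps, and the nonquadratic Bregman kernels considered in [3].
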